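\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=1in]{geometry}

\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\theoremstyle{plain}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{claim}{Claim}

\newcommand{\hop}[1]{\lVert #1\rVert}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}

\title{Abstract Ground Graphs of Relational Causal Models:\\
Exact Conditions for Completeness and Soundness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \emph{abstract ground graph} (AGG) is a lifted representation that answers relational \emph{d}-separation queries about a \emph{relational causal model} (RCM). \citet{lee2015} found a model whose AGG is not complete, and left open the problem of finding necessary and sufficient conditions for completeness. We solve this problem for every model and every perspective. As long as some dependency is reachable from the perspective, the AGG is complete \emph{if and only if it has no intersection variable}, and we list the schemas for which this is so. We then show that the AGG is also \emph{not sound}, although earlier work takes its soundness as established. It is sound for all models on a connected schema if and only if every skeleton of the schema is a forest. Both characterizations hold for the original and for the revised AGG. We also characterize completeness under path semantics, and refute the published claim that a minimum-degree assumption makes the AGG sound and complete.
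\end{abstract}

\section{INTRODUCTION}

Graphical methods of causal inference rest on \emph{d}-separation, which reads conditional independence off a directed acyclic graph \citep{pearl2000,spirtes2000}. When the units under study interact, the graph depends on who is related to whom. The relational causal model \citep{maier2010} describes such a domain by a template, which yields one \emph{ground graph} for each network of entities and relationships. A separation statement holds in the model when it holds in all of these infinitely many graphs.

\citet{maier2013b} proposed to decide such statements in a single graph, the abstract ground graph. Its vertices are \emph{relational variables}, together with \emph{intersection variables} that record possible overlaps between them. They asserted that the AGG is \emph{sound} (every separation it reports is true) and \emph{complete} (it reports every true separation); see also \citet[Theorem 4.5.4]{maier2014}. The RCD algorithm \citep{maier2013a} and the extensions of the framework to feedback \citep{ahsan2022} and to latent confounding \citep{negro2025} are built on this representation.

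\paragraph{Motivation and Contributions}
\citet{lee2015} revised the edges of the AGG and showed that neither version is complete. Their counterexample has a cyclic schema, ternary relationships, and all cardinalities equal to $\mathsf{one}$. It leaves open whether the failure is exceptional, and the first problem in their conclusion asks for exact conditions for completeness. They later worked with an unrolled graph for a subset of the queries \citep{lee2016a} and with a different semantics for relational paths \citep{lee2016b}. \citet[Proposition 1]{ahsan2022} traced the failure to one-to-one relationships, and stated that the AGG is sound and complete when every entity has degree greater than one. Both \citet{lee2015} and \citet{ahsan2022} accept soundness.

We divide the pairs of a schema and a perspective into three kinds, which can be recognized from the entity-relationship diagram: \emph{hierarchical}, \emph{one-sided}, and \emph{forked}. Our contributions are the following.
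(i) The AGG of a model with a reachable dependency is complete exactly when the pair is not forked (Theorem~\ref{thm:complete}). In particular, on the employee--product--business unit schema used throughout this literature, \emph{every} model with a dependency has a non-complete AGG from \emph{every} perspective.
(ii) Under path semantics, only the hierarchical pairs give completeness (Theorem~\ref{thm:path}).
(iii) The AGG is sound for all models exactly when the pair is hierarchical (Theorem~\ref{thm:sound}).
(iv) Two examples, each with one dependency and an empty conditioning set, refute both halves of the proposition of \citet{ahsan2022}.

\section{PRELIMINARIES}

We use the framework of \citet{maier2014} and \citet{lee2015}, phrased in terms of graphs.

\begin{defn}
A \emph{relational schema} $\mathcal S$ has finitely many entity classes and relationship classes, together called \emph{item classes}. Two or more distinct entity classes $E$ participate in each relationship class $R$, each with a cardinality $\mathsf{card}(R,E)\in\{\mathsf{one},\mathsf{many}\}$. Each item class has its own finite set of attribute classes. The \emph{schema graph} $H$ joins each relationship class to its participants, and $H_B$ is the component of $H$ containing the class $B$. We call $(R,E)$ a \emph{turn} if $\mathsf{card}(R,E)=\mathsf{many}$.
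\end{defn}

\begin{defn}
A \emph{skeleton} is a finite simple graph of \emph{items}, each labeled by an item class, in which adjacent items have classes adjacent in $H$. An item of relationship class $R$ has exactly one neighbor of each participating class. An item of entity class $E$ has at most one neighbor of class $R$ unless $(R,E)$ is a turn. Replacing ``exactly one'' by ``at most one'' defines a \emph{partial skeleton}.
\end{defn}

\subsection{RELATIONAL CAUSAL MODEL}

A walk in $H$ \emph{reverses} wherever it contains a triple $[I,J,I]$. It is \emph{valid}, or a \emph{relational path}, if each such triple is $[R,E,R]$ for a turn $(R,E)$. We write $\hop{P}$ for the number of edges of $P$ and $\tilde P$ for $P$ read backward. The concatenation $PQ$ identifies the last class of $P$ with the first class of $Q$. A \emph{loop} is a closed walk $w$ with $\hop w>0$ such that $ww$ is valid. A loop \emph{reverses} if $ww$ does.

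We call a simple path in a skeleton a \emph{route}, and its sequence of classes its \emph{type}. The type of a route is valid, and the type of a cycle is a loop. Conversely, a labeled graph is a partial skeleton if all its routes of at most two edges have valid types.

A \emph{relational variable} (RV) $P.X$ consists of a relational path and an attribute class of its last class. The first class of $P$ is its \emph{perspective}. A \emph{dependency} has the form $D.X\to[I].Y$, where $D$ starts at $I$. An RCM is a schema with a finite set of dependencies that is acyclic on attribute classes. The dependency is \emph{reachable} from $B$ if $I$ lies in $H_B$.

\subparagraph{Terminal Set and Ground Graph}
Let $P=[I_0,\dots,I_n]$ and let $b$ be an item of class $I_0$. Put $L_0=\{b\}$, and let $L_k$ consist of the items of class $I_k$ that have a neighbor in $L_{k-1}$ and lie in none of $L_0,\dots,L_{k-1}$. The \emph{terminal set} is $P|_b=L_n$. This is the \emph{bridge burning semantics} (BBS), which we use except in Section~\ref{sec:path}. The \emph{ground graph} of a skeleton has a vertex $x.X$ for each item $x$ and each attribute class $X$ of its class. It has an edge $x.X\to y.Y$ whenever $x\in D|_y$ for a dependency $D.X\to[I].Y$.

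Call a route of type $P$ from $b$ to $c$ \emph{effective} if $c\in P|_b$. We use three facts.
\begin{itemize}
\item[(B1)] If $c\in P|_b$, there is a route of type $P$ from $b$ to $c$ whose initial segments are all effective.
\item[(B2)] If $P$ is a proper prefix of $Q$, then $P|_b\cap Q|_b=\emptyset$.
\item[(B3)] A route $b=v_0,\dots,v_n$ is effective if no $v_k$ is reached from $b$ by a route whose type is a proper prefix of the type of $v_0,\dots,v_k$.
\end{itemize}
The first two are immediate from the definition, and (B3) follows from (B1) by induction on $k$. By (B3), shortest routes are effective. So are all routes in a tree, and all routes in a skeleton in which no item has two neighbors of the same class.

A partial skeleton becomes a skeleton when its missing entities are added as new leaves. This creates no route between old items, so it affects no argument based on (B1)--(B3). We perform this step silently.

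\section{REASONING WITH AN RCM}

In a directed acyclic graph, a path is \emph{open} given a set $W$ if its endpoints and non-colliders lie outside $W$ and each collider is in $W$ or has a descendant there. A single vertex counts as a path. Two sets are \emph{d-separated} by $W$ if no open path joins them. The clause on endpoints covers overlapping sets, as in \citet[Definition 1]{ahsan2022}.

\begin{defn}[Relational \emph{d}-separation \citep{maier2014}]
A \emph{query} consists of disjoint finite sets $\bU,\bV,\bW$ of RVs with a common perspective $B$. Write $\bU|_b=\{x.X\mid P.X\in\bU,\ x\in P|_b\}$. The query \emph{holds in the model} if $\bW|_b$ \emph{d}-separates $\bU|_b$ from $\bV|_b$ in the ground graph of every skeleton, for every item $b$ of class $B$.
\end{defn}

\subsection{ABSTRACT GROUND GRAPHS}

Two distinct paths $P,P'$ from $B$ are \emph{intersectable} if $P|_b\cap P'|_b\neq\emptyset$ for some skeleton and some $b$. The $\mathsf{extend}$ operation is
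\[
Q\Join D=\{Q_0D_1\mid Q=Q_0\tilde D_0,\ D=D_0D_1,\ Q_0D_1\text{ is valid}\},
\]
where any of $Q_0,D_0,D_1$ may consist of a single class.

\begin{defn}[Abstract ground graph]
The vertices of $AGG_B$ are the RVs of perspective $B$ and an \emph{intersection variable} (IV) $(P\cap P').X$ for each unordered pair of RVs $P.X,P'.X$ with intersectable paths. For each dependency $D.X\to[I].Y$ and each $P\in Q\Join D$, there is an edge $P.X\to Q.Y$. In the \emph{original} AGG, this edge is inherited by all IVs, as
\[
(P\cap P').X\to Q.Y\qquad\text{and}\qquad P.X\to(Q\cap Q').Y .
\]
The \emph{revised} AGG of \citet{lee2015} requires \emph{co-intersectability}. It keeps the first edge when some skeleton has $y\in Q|_b$ and $x\in P|_b\cap P'|_b\cap D|_y$, and the second when some skeleton has
\begin{equation}\label{eq:co}
x\in P|_b\quad\text{and}\quad y\in Q|_b\cap Q'|_b\cap\tilde D|_x .
\end{equation}
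\end{defn}

All our results hold for both versions. We say that a vertex \emph{contains} the one or two paths that name it. Note that no edge joins two IVs. Let $\bar{\bU}$ consist of $\bU$ and all IVs formed from a member of $\bU$. A query \emph{holds in the AGG} if $\bar{\bW}$ \emph{d}-separates $\bar{\bU}$ from $\bar{\bV}$. We call $AGG_B$ \emph{sound} if every query that holds in it holds in the model, and \emph{complete} if the converse is true for all queries of perspective $B$.

The edges between RVs describe what happens in trees. Let $\mathcal T$ be the possibly infinite labeled tree, rooted at an item $b$ of class $B$, in which each item has one neighbor of each adjacent class, except that an item of class $E$ has three neighbors of class $R$ when $(R,E)$ is a turn. Its finite subtrees are partial skeletons. In any tree containing $b$, let $\tau(v)$ be the type of the route from $b$ to $v$.

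\begin{lem}\label{lem:tree}
(a) In $\mathcal T$ or in a partial skeleton that is a tree, if the route from $y$ to $x$ has type $D$, then $\tau(x)\in\tau(y)\Join D$.
(b) If $P\in Q\Join D$, then from every $y\in\mathcal T$ with $\tau(y)=Q$ a route of type $D$ leads to some $x$ with $\tau(x)=P$.
(c) $P\in Q\Join D$ if and only if $Q\in P\Join\tilde D$.
\end{lem}
\begin{proof}See Appendix.\end{proof}

\subsection{INTERSECTABILITY AND THE THREE KINDS OF SCHEMAS}

\begin{defn}[Diamond]
A \emph{diamond} is a tuple $(\alpha,\beta,\beta',\gamma)$ such that $\alpha$ starts at $B$, the walks $\alpha\beta\gamma$, $\alpha\beta'\gamma$, and $\beta\tilde\beta'$ are valid, and the \emph{arms} $\beta,\beta'$ have at least one edge each and have different second classes. Its \emph{realization} consists of a route of type $\alpha$ from $b$ to $f$, routes of types $\beta$ and $\beta'$ from $f$ to $g$, and a route of type $\gamma$ from $g$ to $c$, all disjoint apart from their common ends.
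\end{defn}

The validity conditions make the realization a partial skeleton. Skeletons of this shape appear in the intersectability arguments of \citet{maier2013b} and \citet{lee2015}.

\begin{lem}\label{lem:diamond}
(a) In a partial skeleton obtained by attaching pendant trees to the realization of a diamond, every route from $b$ is effective.
(b) Paths $P,P'$ are intersectable if and only if $P=\alpha\beta\gamma$ and $P'=\alpha\beta'\gamma$ for some diamond. In its realization, $c$ lies in $P|_b$, in $P'|_b$, and in no other terminal set from $b$.\footnote{This test is stricter than Lemma 1 of \citet{lee2015}. Let $R=\langle E_1,E_2\rangle$ be many-to-many, let $R_0=\langle E_1,E_0\rangle$ be one-to-one, and put $w=[E_1,R,E_2,R,E_1]$ and $\gamma=[E_1,R_0,E_0]$. The paths $w\gamma$ and $ww\gamma$ pass their test. However, a common terminal item would put one item of class $E_1$ in both $w|_b$ and $ww|_b$, against (B2).}
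\end{lem}
\begin{proof}See Appendix.\end{proof}

\begin{defn}
A \emph{chain} is an undirected simple path $[E,R,\dots,R',E']$ in $H$, possibly with $R=R'$, such that $(R,E)$ and $(R',E')$ are turns. The pair $(\mathcal S,B)$ is
\begin{itemize}
\item \emph{hierarchical} if $H_B$ is a tree with no chain;
\item \emph{one-sided} if $H_B$ is a tree with exactly one chain, and the class of that chain nearest to $B$ is one of its ends;
\item \emph{forked} otherwise.
\end{itemize}
\end{defn}

A chain is a many-to-many connection, possibly composed of several relationships. A single one-to-many relationship is hierarchical. The many-to-many schema $\mathsf{Emp}$--$\mathsf{Dev}$--$\mathsf{Prod}$, in which employees develop products, is one-sided from $\mathsf{Emp}$ and from $\mathsf{Prod}$, and forked from $\mathsf{Dev}$. The \emph{organization schema} of \citet{maier2014} adds business units ($\mathsf{Biz}$), each of which funds ($\mathsf{Fund}$) many products. It has two chains, so it is forked from every perspective.

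\begin{lem}\label{lem:kinds}
(a) $H_B$ has a loop if and only if $(\mathcal S,B)$ is not hierarchical.
(b) A diamond exists if and only if $(\mathcal S,B)$ is forked.
\end{lem}
\begin{proof}See Appendix.\end{proof}

\section{COMPLETENESS OF AGG FOR RELATIONAL D-SEPARATION}

\subsection{A COUNTEREXAMPLE WITH ONE DEPENDENCY}

A path in the AGG may pass from $P\cap P'$ through $P'$ to $P'\cap P''$. It then treats intersectability as if it were transitive, which it is not.

\begin{example}\label{ex:incomplete}
On the organization schema, take the single dependency $[\mathsf{Emp}].\mathsf{comp}\to[\mathsf{Emp}].\mathsf{salary}$, by which competence affects salary. Let
\begin{align*}
P&=[\mathsf{Emp,Dev,Prod,Dev,Emp}],\\
P'&=[\mathsf{Emp,Dev,Prod,Fund,Biz,Fund,Prod,Dev,Emp}],\\
P''&=[\mathsf{Emp,Dev,Prod,Dev,Emp,Dev,Prod,Dev,Emp}].
\end{align*}
By Lemma~\ref{lem:diamond}, with $\alpha=[\mathsf{Emp,Dev,Prod}]$ and $\gamma=[\mathsf{Emp}]$, the path $P'$ is intersectable with $P$ and with $P''$. The two realizations satisfy \eqref{eq:co} with $x=y=c$. Hence the AGG contains
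\[
(P\cap P').\mathsf{salary}\leftarrow P'.\mathsf{comp}\to(P'\cap P'').\mathsf{salary},
\]
which connects $P.\mathsf{salary}$ and $P''.\mathsf{salary}$ given the empty set. Yet $P|_b$ and $P''|_b$ are always disjoint by (B2), and no ground edge joins different employees. The query holds in the model.
\end{example}

The example survives the assumption of \citet{ahsan2022} that all entities have degree greater than one. Restricting the skeletons cannot destroy the separation. In each realization, $b$ is the only entity of degree one. Attaching at $b$ a cycle through two new products and one new employee repairs this and creates no route between old items, so the IVs and edges above are still witnessed.

\subsection{THE CHARACTERIZATION}\label{sec:main}

\begin{thm}\label{thm:complete}
For every RCM on $\mathcal S$ and every perspective $B$, the graph $AGG_B$ is complete if and only if $(\mathcal S,B)$ is not forked or no dependency is reachable from $B$.
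\end{thm}

Sufficiency is proved in the Appendix by lifting an open path to the tree $\mathcal T$. That direction follows the skeleton-building approach of \citet{maier2013b} and is close to the use of the unrolled graph by \citet{lee2016a}. The main point is necessity, where we have no control over the dependencies.

Suppose that $(\mathcal S,B)$ is forked, and fix any reachable dependency $D.X\to[I].Y$. Let $h$ be the largest number of edges in the path of a dependency of the model.

\begin{claim}\label{cl:paths}
There is a diamond with $\gamma$ ending at $I$, $\hop\beta>h$, and $\hop{\beta'}>\hop\beta+2h$, such that, with $w=\beta\tilde\beta'$ and
\[
P=\alpha\beta\gamma,\qquad P'=\alpha\beta'\gamma,\qquad P''=\alpha w\beta\gamma,
\]
the paths $P$ and $P''$ are not intersectable.
\end{claim}

\begin{claim}\label{cl:agg}
There is a path $S$ with $\hop S>\hop P+h$ such that $AGG_B$ contains
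\[
(P\cap P').Y\leftarrow S.X\to(P'\cap P'').Y .
\]
\end{claim}

Let $\bW$ be the finite set of all RVs $T.Z$ of perspective $B$ such that $\hop T\le\hop P+h$ and some dependency has cause attribute $Z$ and effect attribute $Y$.

\begin{claim}\label{cl:ground}
The query $(\{P.Y\},\{P''.Y\},\bW)$ holds in the model.
\end{claim}
\begin{proof}[Proofs of Claims \ref{cl:paths}--\ref{cl:ground}]See Appendix.\end{proof}

No vertex of the path in Claim~\ref{cl:agg} lies in $\bar{\bW}$: the path $S$ is too long, and $\bW$ has no variable with attribute $Y$. So the query of Claim~\ref{cl:ground} fails in the AGG, which proves necessity. The three ground sets of this query are pairwise disjoint in every skeleton, so the failure does not depend on a convention for overlapping sets. The independence that the AGG misses is a basic one, obtained by conditioning on all parents.

Theorem~\ref{thm:complete} and Lemmas~\ref{lem:diamond} and~\ref{lem:kinds}, with Claim~\ref{cl:agg}, give the following.

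\begin{cor}
If some dependency is reachable from $B$, then $AGG_B$ is complete if and only if it has no intersection variable.
\end{cor}

In practice the AGG is truncated at a hop threshold. The counterexample involves finitely many paths, so it persists at every sufficiently large threshold.

\subsection{PATH SEMANTICS}\label{sec:path}

Under the \emph{path semantics} of \citet{lee2016b}, $P|_b$ is the set of ends of all routes of type $P$ from $b$. Define ground graphs, intersectability, and the AGG as before with these terminal sets. The change does not restore completeness, and it loses the one-sided pairs.

\begin{thm}\label{thm:path}
Under path semantics, $AGG_B$ is complete if and only if $(\mathcal S,B)$ is hierarchical or no dependency is reachable from $B$.
\end{thm}
\begin{proof}See Appendix.\end{proof}

\section{SOUNDNESS OF AGG FOR RELATIONAL D-SEPARATION}

We return to BBS and show that the AGG can also report a separation that is false.

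\subsection{A COUNTEREXAMPLE WITH ONE DEPENDENCY}

\begin{example}\label{ex:unsound}
On the organization schema, let the success of a product depend only on the competence of those who develop the other products of its business unit:
\[
D.\mathsf{comp}\to[\mathsf{Prod}].\mathsf{succ},\qquad D=[\mathsf{Prod,Fund,Biz,Fund,Prod,Dev,Emp}].
\]
Let $Q=[\mathsf{Emp,Dev,Prod}]$ and consider the query $(\{[\mathsf{Emp}].\mathsf{comp}\},\{Q.\mathsf{succ}\},\emptyset)$. Every path from $\mathsf{Emp}$ has $[\mathsf{Emp}]$ as a prefix, and every such path to $\mathsf{Prod}$ has $Q$ as a prefix. By (B2), neither variable forms an IV. The vertex $Q.\mathsf{succ}$ has one neighbor, its parent $(QD).\mathsf{comp}$, and vertices with attribute $\mathsf{comp}$ have no parents. So the query holds in the AGG.

Now let an employee $b$ develop two products $p_1,p_2$ funded by the same unit. Then $p_1\in Q|_b$, and $b\in D|_{p_1}$ by way of $p_2$. The ground graph has the edge $b.\mathsf{comp}\to p_1.\mathsf{succ}$, so the query fails in the model.
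\end{example}

Every entity of this skeleton has degree two. The example therefore contradicts the soundness statements of \citet{maier2013b} and of \citet{ahsan2022}. It exploits the asymmetry of BBS, a drawback noted by \citet{lee2016b}: here $b\in D|_{p_1}$ but $p_1\notin\tilde D|_b$.

\subsection{THE CHARACTERIZATION}

Asymmetry is not the only obstacle. Soundness also fails on cyclic schemas with all cardinalities $\mathsf{one}$, where every route is effective.

\begin{thm}\label{thm:sound}
Fix the item classes, their participations and cardinalities, and the perspective $B$. Then $AGG_B$ is sound for every choice of attribute classes and dependencies if and only if $(\mathcal S,B)$ is hierarchical. Otherwise, soundness fails for a model with at most three dependencies.
\end{thm}
\begin{proof}See Appendix.\end{proof}

Every loop is the type of a cycle in some skeleton. Hence Theorems~\ref{thm:complete} and~\ref{thm:sound} and Lemma~\ref{lem:kinds}(a) determine the schemas on which the original assertion about the AGG is true.

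\begin{cor}
The AGG is sound and complete for all choices of attribute classes, dependencies, and perspective if and only if every skeleton of the schema is a forest.
\end{cor}

\section{CONCLUDING REMARKS}

We determined exactly which relational causal models have a complete AGG, answering the question of \citet{lee2015}, and exactly which schemas guarantee a sound one. For models with a reachable dependency, the results are as follows.
\begin{center}
\begin{tabular}{lccc}
\hline
$(\mathcal S,B)$ & complete (BBS) & complete (path semantics) & sound (BBS)\\
\hline
hierarchical & every model & every model & every model\\
one-sided & every model & no model & not every model\\
forked & no model & no model & not every model\\
\hline
\end{tabular}
\end{center}
Correctness arguments that invoke the soundness or completeness of the AGG on general schemas therefore need another basis. This does not by itself make RCD or its successors incorrect, since they pose only special queries. Two questions remain open here: 1) which individual models on a non-hierarchical schema have a sound AGG; and 2) which schemas guarantee soundness under path semantics.

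\section*{APPENDIX}

We prove the three lemmas first, then the results on completeness, and finally Theorem~\ref{thm:sound}.

\begin{proof}[Proof of Lemma~\ref{lem:tree}]
(a) Let $z$ be the median of $b,x,y$. Take for $Q_0,D_0,D_1$ the types of the routes from $b$ to $z$, from $y$ to $z$, and from $z$ to $x$.

(b) Write $Q=Q_0\tilde D_0$, $D=D_0D_1$, and $P=Q_0D_1$. Let $z$ end the initial segment of type $Q_0$ on the route from $b$ to $y$. If $\hop{D_1}=0$, take $x=z$. Otherwise let $J$ be the second class of $D_1$. If a neighbor of $z$ on that route has class $J$, then $P$ or $D$ reverses at $z$, so $z$ has three neighbors of class $J$. In either case $z$ has a neighbor of class $J$ off the route. Step to it and follow $D_1$ away from $z$, which is possible because $D_1$ is valid. The last item is the required $x$.

(c) Every relational path from $B$ is $\tau(y)$ for some $y\in\mathcal T$. Apply (b), and then (a) with $x$ and $y$ exchanged. The converse is symmetric.
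\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:diamond}]
(a) The graph has one cycle. Two different routes from $b$ to the same item follow $\alpha$ to $f$ and leave $f$ along different arms. Their types differ at the next class, so neither is a prefix of the other. Apply (B3).

(b) The realization has exactly two routes from $b$ to $c$. So the ``if'' part and the last assertion follow from (a) and (B1).

Conversely, let $c\in P|_b\cap P'|_b$ and take two routes as in (B1). Remove their longest common final segment of items, say of type $\gamma$ and starting at $g$. What remains are effective routes to $g$ of types $P_0\ne P_0'$. By (B2), neither type is a prefix of the other. Let $\alpha$ be their longest common prefix, and write $P_0=\alpha\beta$ and $P_0'=\alpha\beta'$. The arms have at least one edge each and different second classes. The two routes enter $g$ from different items, so $\beta\tilde\beta'$ is valid.
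\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:kinds}]
(a) Going around a cycle of $H_B$, or along a chain and back, gives a loop. Conversely, if $H_B$ is a tree, a loop covers a subtree with at least two leaves and reverses at each of them. The path between any two of these leaves is then a chain.

(b, only if) A diamond gives the loop $\beta\tilde\beta'$, so the pair is not hierarchical. Suppose it is one-sided, with chain $C$. By the argument for (a), the loop covers exactly $C$. The last class $F$ of $\alpha$ has two different neighbors on the loop, namely the second classes of the arms. So $F$ is interior to $C$. Hence $F\neq B$, and $\alpha$ has a penultimate class $G$.

If $G$ is on $C$, it is the second class of an arm. Then $\alpha\beta$ or $\alpha\beta'$ reverses at $F$, and $(G,F)$ is a turn. The part of $C$ from $F$ through $G$ to an end is a second chain. If $G$ is off $C$, then $\alpha$ has entered and left the branch at $F$ containing $G$, because this branch does not contain $B$. So $\alpha$ reverses at a class of the branch that is farthest from $F$ among those it visits. The path from that class to an end of $C$ is a second chain. Both cases are contradictions.

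(b, if) It suffices to find a loop $w$ at a class $F$ whose second and penultimate classes differ, and a path $\alpha$ from $B$ to $F$ with $\alpha w$ and $\alpha\tilde w$ valid. Cutting $w=\beta\tilde\beta'$ at an interior position then gives a diamond with $\hop\gamma=0$.

If $H_B$ has a cycle, let $\alpha$ be a shortest path to it and let $w$ go around it. Otherwise root the tree $H_B$ at $B$. For an interior class $F$ of a chain $C$, take the loop $w$ that runs from $F$ to one end of $C$, to the other end, and back to $F$. If the topmost class of some chain is interior, take it as $F$ and let $\alpha$ be the shortest path to it.

In the remaining case there are at least two chains, and every chain descends from an upper end to a lower end. Take two of them. One lower end is a descendant of the other or equal to it, since otherwise the path between them would be a chain whose topmost class is interior. So both chains lie on one descending path. Let $C$ be the chain from the higher of their upper ends to the lower of their lower ends. As the two chains differ, one of their ends $F$ is interior to $C$. There is thus a turn $(G,F)$ with $G$ on $C$. If $G$ is the parent of $F$, let $\alpha$ descend from $B$ to $F$. If $G$ is a child of $F$, let $\alpha$ descend to the lower end of $C$, reverse, and climb to $F$. In both cases $\alpha$ ends in $[G,F]$ and can be continued by either neighbor of $F$ on $C$.
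\end{proof}

\begin{proof}[Proof of sufficiency in Theorem~\ref{thm:complete}]
Suppose a query fails in the AGG. We find a skeleton in which it fails.

If no dependency is reachable, $AGG_B$ has no edges. The open path is then a single IV formed from some $P.X\in\bU$ and $P'.X\in\bV$. In the realization of Lemma~\ref{lem:diamond}(b), the vertex $c.X$ lies in $\bU|_b\cap\bV|_b$ and not in $\bW|_b$, as required.

If the pair is not forked, there are no IVs by Lemmas~\ref{lem:diamond} and~\ref{lem:kinds}. Take an open path and, for each collider, a directed path from it to $\bW$. Lift the first vertex $P.X$ to $x.X$ for some $x\in\mathcal T$ with $\tau(x)=P$. By Lemma~\ref{lem:tree}(b,c), an edge of the AGG can be lifted from any lift of either endpoint. Lift the open path edge by edge, and then lift each directed path from its lifted collider. Keep a finite subtree containing $b$ and all routes used. The resulting skeleton is a tree, so all its routes are effective. Thus the lifted edges are ground edges, and $v.Z\in\bW|_b$ exactly when $\tau(v).Z\in\bW$. Distinct RVs have distinct lifts, so we obtain an open path from $\bU|_b$ to $\bV|_b$.
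\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:paths}]
We first show that some diamond ends at $I$. Take any diamond $(\alpha,\beta_0,\beta_0',\gamma_0)$ and put $w_0=\beta_0\tilde\beta_0'$. Let $\gamma$ be a shortest path in $H$ from the classes of $w_0$ to $I$. Its first class occurs at an interior position of $w_0w_0$. Cut there, writing $w_0w_0=\beta\tilde\beta'$. The second class of $\gamma$, if there is one, does not occur in $w_0$. So $(\alpha,\beta,\beta',\gamma)$ is a diamond.

Among all diamonds ending at $I$, choose one with $\hop\gamma$ least. If $w=\beta\tilde\beta'$, then $(\alpha,w^i\beta,\tilde w^j\beta',\gamma)$ is a diamond for all $i,j\geq0$. Indeed, the new arms are valid because $w$ is a loop, and their first two and last two classes are unchanged. We may therefore assume the stated bounds on the lengths of the arms. Define $w,P,P',P''$ from these arms.

Suppose $P$ and $P''$ are intersectable. By Lemma~\ref{lem:diamond}, they come from a diamond, whose last component $\gamma^*$ ends at $I$. Hence $\hop{\gamma^*}\ge\hop\gamma$. Deleting $\gamma^*$ from $P$ and $P''$ thus deletes $\gamma$ and then equally many further edges from $\alpha\beta$ and from $\alpha w\beta$. Since $\alpha\beta$ is a prefix of $\alpha w\beta$, the first remainder is a prefix of the second. This is impossible, because the arms of a diamond have different second classes.
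\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:agg}]
Take the realization of the diamond and call its last item $y$. Its only cycle has more than $2h$ edges. Choose a longest route from $y$ whose type is a prefix of $D$, and let it end at $z$. If this prefix is proper, then $z$ has no neighbor of the next class of $D$, except possibly its predecessor on the route. Any other such neighbor would extend the route or close a cycle of at most $h$ edges. Since $D$ is valid, we may attach a new pendant route at $z$ for the rest of $D$. We obtain a partial skeleton $\sigma$ with a route $\rho$ of type $D$ from $y$ to an item $x$.

Both arms have more than $h$ edges, so $\rho$ avoids $f$. Let $e$ be the first edge of the arm $\beta$. Then $\sigma-e$ is a tree containing $\rho$, in which the route from $b$ to $y$ has type $P'$. Let $S$ be the type of the route from $b$ to $x$ in this tree. Lemma~\ref{lem:tree} gives $S\in P'\Join D$ and $P'\in S\Join\tilde D$, so $S.X\to P'.Y$ is an edge. Moreover,
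\[
\hop S\ge\hop{P'}-h>\hop P+h .
\]

Form $\sigma''$ by lengthening the arm $\beta$ to $w\beta$, inserting the new items between $f$ and the edge $e$. This is the realization of $(\alpha,w\beta,\beta',\gamma)$ with the same pendant route, and it contains $\sigma-e$. By Lemma~\ref{lem:diamond}(a), we have $x\in S|_b$ in both skeletons, $y\in P'|_b\cap P|_b$ in $\sigma$, and $y\in P'|_b\cap P''|_b$ in $\sigma''$. In both, the cycle has more than $2h$ edges, so $\rho$ is a shortest route and $y\in\tilde D|_x$. Thus both IVs exist, and both edges satisfy \eqref{eq:co}.
\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:ground}]
Fix a skeleton, a base $b$, and items $u\in P|_b$ and $v\in P''|_b$. By Claim~\ref{cl:paths}, $u\neq v$. If $z.Z$ is a parent of $u.Y$, then $z$ is within distance $\hop P+h$ of $b$. A shortest route to $z$ is effective, so $z.Z\in\bW|_b$.

Consider a ground path from $u.Y$ to $v.Y$. If it starts with $u.Y\leftarrow z.Z$, it is blocked at the non-collider $z.Z$. If it starts with an outgoing edge, it cannot be directed throughout, by acyclicity on attribute classes. Its first collider and all descendants of that collider have attribute classes that are proper descendants of $Y$. All attribute classes in $\bW$ are parents of $Y$. So this collider blocks the path.
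\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:path}]
(If part) If the pair is hierarchical, the component of $b$ in any skeleton is a tree, by Lemma~\ref{lem:kinds}(a). The two semantics agree there, and Theorem~\ref{thm:complete} applies.

If no dependency is reachable, it again suffices to realize an intersectable pair $P,P'$ at an item lying in no other terminal set. Take routes of types $P$ and $P'$ from $b$ to a common item $c$. Keep their longest common initial and final segments of items, replace the two middle parts by internally disjoint copies, and discard everything else. Each two-edge route has the type of a route of the old skeleton, so the result is a partial skeleton. It has exactly two routes from $b$ to $c$.

(Only if part) Let $w$ be a loop in $H_B$ and let $D.X\to[I].Y$ be reachable. Take a shortest path $\alpha$ from $B$ to the classes of $w$, and a shortest path $\gamma$ from these classes to $I$. Rotate $w$ to start where $\alpha$ ends. Cut a high power of $w$ at an occurrence of the first class of $\gamma$, writing it as $\beta\tilde\beta'$ with $\hop\beta>h$ and $\hop{\beta'}>\hop\beta+2h$. The arms may now have the same second class. The realization is still a partial skeleton, since $w$ is a loop, and now every route is effective by definition.

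Put $P=\alpha\beta\gamma$ and $P'=\alpha\beta'\gamma$. The skeleton $\sigma$ in the proof of Claim~\ref{cl:agg} gives an edge $S.X\to(P\cap P').Y$ with $\hop S>\hop P+h$. With $\bW$ as in Section~\ref{sec:main}, the query $(\{P.Y\},\{S.X\},\bW)$ fails in the AGG. It holds in the model, as in the proof of Claim~\ref{cl:ground}. For $u\in P|_b$, a ground path that leaves $u.Y$ through a parent is blocked there, whether that parent is a non-collider or the endpoint. A path that leaves through a child must meet a collider before it reaches attribute $X$, and its first collider blocks it.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sound}]
(If part) We use the standard walk form of \emph{d}-connection \citep{shachter1998,koster2002}: two distinct vertices are joined by an open path given $W$ if and only if they are joined by a walk on which every occurrence of a collider is in $W$ and every other occurrence of a vertex is outside $W$.

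If the pair is hierarchical, there are no IVs and the component of $b$ is a tree. By Lemma~\ref{lem:tree}(a), the map $v.Z\mapsto\tau(v).Z$ sends ground edges of this component to edges of $AGG_B$. A vertex is in $\bU|_b$, $\bV|_b$, or $\bW|_b$ exactly when its image is in $\bU$, $\bV$, or $\bW$, respectively. Hence a connecting walk maps to a connecting walk.

(Only if part) By (B2), the path $[B]$ forms no IV. Also $[B]\Join D=\{D\}$, and $[B]\in Q\Join D$ only for $Q=\tilde D$. A chain gives a reversing loop, so the following three cases cover all pairs that are not hierarchical.

\medskip\noindent\emph{Case 1: some loop in $H_B$ reverses.}
Rotate it to the form $w=[E,R,\dots,R,E]$, where $(R,E)$ is a turn. Take a cycle of type $w$ through an item $e$ of class $E$, and attach at $e$ a route from $b$ whose type is a shortest path from $B$ to $E$. This is a partial skeleton, since only the class $R$ repeats among the neighbors of $e$. Let $r$ be a neighbor of $e$ on the cycle. Let $Q$ and $Q'$ be the types of the short and the long route from $b$ to $r$. Then $Q$ is a proper prefix of $Q'$. Take the dependencies
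\[
\tilde Q'.X\to[R].Y,\qquad Q.Y\to[B].Z,
\]
and the query $(\{[B].X\},\{[B].Z\},\emptyset)$.

We have $r\in Q|_b$ by a shortest route. The two neighbors of the relationship item $r$ on the cycle have different classes, so Lemma~\ref{lem:diamond}(a) applies with base $r$ and gives $b\in\tilde Q'|_r$. The ground graph thus contains $b.X\to r.Y\to b.Z$, and the query fails in the model. An open path in the AGG would have the form $[B].X\to N\to[B].Z$, with $N$ containing both $Q'$ and $Q$. By (B2), there is no such vertex.

\medskip\noindent\emph{Case 2: $H_B$ has at least two cycles.}
We use part of a double cover of $H_B$. Choose a spanning tree and two edges $IJ$ and $KL$ outside it. Take two copies of the tree, indexed by $0$ and $1$, and add the edges $I_0J_1$, $I_1J_0$, and $K_0L_1$. No item has two neighbors of the same class. So this is a partial skeleton, every route is effective, and a walk is determined by its first item and its type.

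In each copy, join the three ends of the added edges to their median. This gives two distinct items joined by three internally disjoint routes. Let $b$ be a copy of $B$, and let a shortest route from $b$ to the union of the three routes end at $z$. Name the two items $u,f$ and the routes $A_1,A_2,A_3$ so that $z$ lies on $A_1$, $z\neq f$, and $A_3$ has an interior item $x$. This is possible because at most one of the routes is a single edge. Define the types of three routes:
\begin{itemize}
\item $Q$: from $b$ to $z$, along $A_1$ to $u$, and along $A_2$ to $f$;
\item $P$: the same route, continued along $A_3$ to $x$;
\item $D$: from $x$ along $A_3$ to $u$, and along $A_1$ to $f$.
\end{itemize}
The neighbors of $x$ have distinct classes, and so do those of $f$. Hence $P\Join D=\{PD\}$ and $Q\Join\tilde D=\{Q\tilde D\}$. With $F$ the class of $f$, take the dependencies
\[
P.X_1\to[B].X_0,\qquad \tilde D.X_1\to[F].X_2,\qquad Q.X_2\to[B].X_3,
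\]
and the query $(\{[B].X_0\},\{[B].X_3\},\bW)$ with $\bW=\{(Q\tilde D).X_1\}$.

The only walk of type $Q\tilde D$ from $b$ visits $u$ twice, so $\bW|_b$ is empty. The ground path $b.X_0\leftarrow x.X_1\to f.X_2\to b.X_3$ is therefore open.

In the AGG, the vertices of $\bar{\bW}$ have no parents, so an open path has no collider. It must have the form $[B].X_0\leftarrow N_1\to N_2\to[B].X_3$, where $N_1$ contains $P$ and $N_2$ contains $Q$. One of $N_1,N_2$ is an RV. If $N_2$ is, then $N_1$ contains $Q\tilde D$ and blocks the path. If $N_1$ is, then $N_2$ contains both $PD$ and its proper prefix $Q$, against (B2). So the query holds in the AGG.

\medskip\noindent\emph{Case 3: $H_B$ has exactly one cycle $C$, and no loop in $H_B$ reverses.}
Let $C$ have $n\geq4$ edges, and let $\alpha$ be the shortest path from $B$ to $C$, ending at $F$. A valid walk that steps away from $C$ cannot reverse. Otherwise, going from the point of reversal to $C$, around $C$, and back would be a reversing loop. Likewise, walks along $C$ cannot be allowed to reverse in both directions, since shuttling between the two turns would be a reversing loop. Orient $C$ so that a backward step is never followed by a forward step. This has two consequences.
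\begin{itemize}
\item An item whose class is on $C$ has at most one neighbor of the next class forward.
\item Every relational path from $B$ that ends on $C$ is $\alpha$ followed by $k\ge0$ forward steps and then $j\ge0$ backward steps. We denote it by $\langle k,j\rangle$.
\end{itemize}
Let $D=[I,F,J]$ be the two forward steps through $F$, and take the single dependency $\tilde D.X\to[J].Y$. For each relational path $S$ from $B$ to $I$, Lemma~\ref{lem:tree} and the first consequence show that $S\Join D$ has exactly one element $S^+$. The edges between RVs are thus $S.X\to S^+.Y$, and $\hop{S^+}\ge\hop S-2$. Put
\[
P=\langle n-1,0\rangle,\qquad P_0=\langle0,1\rangle,\qquad Q=\langle0,n-1\rangle,
\]
so that $P^+=\langle n+1,0\rangle$ and $P_0^+=\langle1,0\rangle$. Consider the query $(\{P.X\},\{Q.Y\},\bW)$ with
\[
\bW=\{P^+.Y\}\cup\{S.X\mid S\notin\{P,P_0\},\ \hop S\le\hop\alpha+2n\}.
\]

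Use $H_B$ itself as a skeleton, with items $b,x,y$ of classes $B,I,J$. All its routes are effective. The routes from $b$ to $x$ have types $P$ and $P_0$, and those to $y$ have types $Q$ and $P_0^+$. So $x.X\to y.Y$ is an open path, and the query fails in the model.

Suppose the AGG has an open path from $\overline{\{P.X\}}$ to $\overline{\{Q.Y\}}$. Vertices with attribute $X$ have no parents, and those with attribute $Y$ have no children. So the last edge is $N\to N'$, where $N'$ contains $Q$ and neither vertex is in $\bar{\bW}$. Some path $S$ contained in $N$ has $S^+$ contained in $N'$. Since $N'\notin\bar{\bW}$, we have $S\neq P$. Since $N\notin\bar{\bW}$,
\begin{equation}\label{eq:alt}
S^+=\langle1,0\rangle\qquad\text{or}\qquad\hop{S^+}\geq\hop\alpha+2n-1 .
\end{equation}
In either case $S^+$ differs from $Q$ and from $P^+$. Hence $N'$ is the IV $(Q\cap S^+).Y$, and $N$ is the RV $S.X$. This is not the first vertex of the open path, as $S\ne P$. The vertex before it is a childless collider, so it lies in $\bar{\bW}$ and contains both $P^+$ and $S^+$. Thus $S^+=\langle k,j\rangle$ is intersectable with both $P^+$ and $Q$.

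Intersectability with $P^+$ and (B2) give $k\le n$ and $j\ge1$. Suppose $j\geq n-1$, and take an item of $S^+|_b\cap Q|_b$ in some skeleton. The unique walk of $n-1$ forward steps from it retraces both routes given by (B1), and so ends in $\langle k,j-n+1\rangle|_b\cap\alpha|_b$. By (B2), $k=0$ and $j=n-1$, that is, $S^+=Q$, which is false. Hence $1\le j\le n-2$ and $\hop{S^+}\le\hop\alpha+2n-2$. This contradicts both alternatives in \eqref{eq:alt}, so the query holds in the AGG.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Ahsan et~al.(2022)]{ahsan2022}
Ahsan, R., Arbour, D., and Zheleva, E. (2022).
Relational causal models with cycles: Representation and reasoning.
In \emph{Conference on Causal Learning and Reasoning}. arXiv:2202.10706.

\bibitem[Koster(2002)]{koster2002}
Koster, J.~T.~A. (2002).
Marginalizing and conditioning in graphical models.
\emph{Bernoulli}, 8(6):817--840.

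\bibitem[Lee and Honavar(2015)]{lee2015}
Lee, S. and Honavar, V. (2015).
Lifted representation of relational causal models revisited: Implications for reasoning and structure learning.
arXiv:1508.02103.

\bibitem[Lee and Honavar(2016a)]{lee2016a}
Lee, S. and Honavar, V. (2016a).
On learning causal models from relational data.
In \emph{AAAI Conference on Artificial Intelligence}.

\bibitem[Lee and Honavar(2016b)]{lee2016b}
Lee, S. and Honavar, V. (2016b).
A characterization of Markov equivalence classes of relational causal models under path semantics.
In \emph{Conference on Uncertainty in Artificial Intelligence}.

\bibitem[Maier(2014)]{maier2014}
Maier, M. (2014).
\emph{Causal Discovery for Relational Domains: Representation, Reasoning, and Learning}.
PhD thesis, University of Massachusetts Amherst.

\bibitem[Maier et~al.(2013a)]{maier2013a}
Maier, M., Marazopoulou, K., Arbour, D., and Jensen, D. (2013a).
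A sound and complete algorithm for learning causal models from relational data.
In \emph{Conference on Uncertainty in Artificial Intelligence}. arXiv:1309.6843.

\bibitem[Maier et~al.(2013b)]{maier2013b}
Maier, M., Marazopoulou, K., and Jensen, D. (2013b).
Reasoning about independence in probabilistic models of relational data.
arXiv:1302.4381.

\bibitem[Maier et~al.(2010)]{maier2010}
Maier, M., Taylor, B., Oktay, H., and Jensen, D. (2010).
Learning causal models of relational domains.
In \emph{AAAI Conference on Artificial Intelligence}.

\bibitem[Negro et~al.(2025)]{negro2025}
Negro, M., Piras, A., Ahsan, R., Arbour, D., and Zheleva, E. (2025).
Relational causal discovery with latent confounders.
In \emph{Conference on Uncertainty in Artificial Intelligence}. arXiv:2507.01700.

\bibitem[Pearl(2000)]{pearl2000}
Pearl, J. (2000).
\emph{Causality: Models, Reasoning, and Inference}.
Cambridge University Press.

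\bibitem[Shachter(1998)]{shachter1998}
Shachter, R.~D. (1998).
Bayes-Ball: The rational pastime.
In \emph{Conference on Uncertainty in Artificial Intelligence}.

\bibitem[Spirtes et~al.(2000)]{spirtes2000}
Spirtes, P., Glymour, C., and Scheines, R. (2000).
\emph{Causation, Prediction, and Search}.
MIT Press, second edition.

\end{thebibliography}

\end{document}
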